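# Breaking the Square-Root Barrier in Speculative Diffusions via Cumulant Drafting

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative diffusion samples a diffusion model exactly while making fewer sequential model calls. For block verification with the Frozen Drafter, Soen et al. bound the expected number of parallel calls by $O(\rho(\gamma)K^{2/3}(\beta d\delta)^{1/3})$. The best bound known for lossless speculation in dimension $d$ is $\tilde O(\sqrt d)$. We show that the Frozen Drafter cannot pass the square root, even on Gaussian data, and we introduce a training-free drafter that can. With the *Cumulant Drafter* of order $n\ge2$, block verification needs $O(K/\gamma+n^6Ld^{1/(n+1)})$ expected calls on a sufficiently fine grid of $K$ steps with draft size $\gamma$. Here $L$ is a moment of the operator norm of the posterior covariance along the true denoising process. Neither the score nor the model is assumed Lipschitz, and the model only has to be accurate in mean square. Calls have polynomial size for fixed $n$. Taking $n\asymp\log d$ gives $L\,\mathrm{polylog}(d)$ calls of quasi-polynomial size.

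## 1 Introduction

A diffusion model generates a sample through a long chain of denoising steps, each of which waits for a network evaluation [1]. Speculative diffusion shortens this wait without changing the law of the chain [2, 3]. A cheap drafter proposes several steps, the target model checks them in one parallel call, and a prefix is kept.

Hu et al. [3] analyzed the Frozen Drafter, which reuses one network output for a whole draft. For $K$ steps of size $\delta$ and data with covariance trace at most $\beta d$, they bounded the number of calls by $O(K^{2/3}(\beta d\delta)^{1/3})$. Soen et al. [4] brought the block verification of Sun et al. [5] to diffusions. Their complexity result [4, Proposition 3] multiplies this bound by an unquantified factor $\rho(\gamma)\le1$. Anari et al. [6] reached $\tilde O(\sqrt d)$ calls with a recursive verifier. All three results freeze the denoiser while drafting.

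We keep the verifier of [4] and change the drafter. Our contributions are the following.

- *A round bound for block verification.* For any drafter, the number of rounds is controlled by its total squared drift error along the output path (Proposition 1). For the Frozen Drafter, it is $\Omega(\sqrt d)$ on Gaussian data (Proposition 2).
- *Control of higher cumulants.* Moments of the posterior covariance bound the higher posterior cumulants, with constants free of the dimension (Proposition 3).
- *The Cumulant Drafter.* Propagating $n$ cumulants lowers the exponent of $d$ to $1/(n+1)$ (Theorem 4 and Corollary 5). This applies to log-concave data, products, Gaussian mixtures with a common covariance, and arbitrary small contaminations of these (Proposition 6).

**Table 1.** Lossless speculative samplers, with the draft size chosen optimally.

| Approach | Verification | Parallel calls | Data assumption |
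|---|---|---|---|
| Frozen [3] | Sample | $K^{2/3}(\beta d\delta)^{1/3}$ | Covariance trace |
| Frozen [4] | Block | $\rho(\gamma)K^{2/3}(\beta d\delta)^{1/3}$ | Covariance trace |
| Frozen [6] | Recursive | $\tilde O(\sqrt d)$ | Bounded support |
| Cumulant, order $n$ | Block | $n^6Ld^{1/(n+1)}$ | Moment bound (4) |

**Notation.** We read a tensor $A$ of order $j\ge2$ as a $d\times d^{j-1}$ matrix with rows given by its first index. Its operator and Frobenius norms are $\|A\|_{\rm op}$ and $\|A\|_F$. We write $A[v]$ for the contraction of the first index with $v$, and $A\circ B=\sum_iA[e_i]\otimes B[e_i]$. The operator $\mathrm{Sym}$ averages over permutations of indices. The letters $C,c$ denote universal positive constants.

## 2 Speculative Diffusions

**Diffusion models.** Let $\mathsf X\sim q_{\rm data}$ on $\mathbb R^d$, with $\mathrm{Tr\,Cov}(\mathsf X)\le\beta d$. Let $\bar{\mathsf Y}_t=t\mathsf X+\mathsf B_t$, where $\mathsf B$ is an independent Brownian motion. Up to rescaling space and time, this is the generative process with churn one. It is the setting of the bound in [3] on which [4] relies.

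Define the denoiser $m(t,y)=\mathbb E[\mathsf X\mid\bar{\mathsf Y}_t=y]$, and put $m_t=m(t,\bar{\mathsf Y}_t)$ and $\Sigma_t=\mathrm{Cov}(\mathsf X\mid\bar{\mathsf Y}_t)$. For a Brownian motion $\mathsf W$, we have the standard equations [7]
$$d\bar{\mathsf Y}_t=m_t\,dt+d\mathsf W_t,\qquad dm_t=\Sigma_t\,d\mathsf W_t .$$

**Drafter and target models.** Fix a grid $0=t_0<\dots<t_K$ with $K\ge2$ and steps $\delta_k=t_{k+1}-t_k$. Let $b$ be a model of $m$. Starting from $y_0=0$, the target and the drafter have transitions
$$q(\cdot\mid y_k)=\mathcal N\big(y_k+\delta_kb(t_k,y_k),\,\delta_kI\big),\qquad p(\cdot\mid y_{0:k})=\mathcal N\big(y_k+\delta_k\hat b_k(y_{0:k}),\,\delta_kI\big).$$
A *parallel call* is one batch of evaluations of $b$. We write $\epsilon_{\rm TV}$ for the total variation distance between the target chain and $(\bar{\mathsf Y}_{t_k})_{k\le K}$. When $b=m$ and all steps equal $\delta$, it is at most $\frac12\sqrt{\delta\beta d}$ (Appendix D).

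**Block verification.** A *round* draws a draft $\hat y_{1:g}$, with $g\le\gamma$, continuing the committed path. One parallel call gives the target transition densities $q_j$ along the draft. Let $p_j$ be the drafter's densities, and set $\alpha_0=1$ and
$$\alpha_j=\min\Big\{1,\ \alpha_{j-1}\frac{q_j(\hat y_j)}{p_j(\hat y_j)}\Big\},\qquad v_j=\int(\alpha_jq_{j+1}-p_{j+1})_+,\qquad h_j=\frac{v_j}{v_j+1-\alpha_j}.$$
The last two formulas apply for $0\le j<g$, with $0/0=1$, and $h_g=\alpha_g$.

Flip independent coins $c_j$ with biases $h_j$, and let $\tau=1+\max\{j:c_j=1\}$. If $\tau=g+1$, commit the whole draft. Otherwise the round is a *rejection*: commit $\hat y_{1:\tau-1}$, followed by a draw from the density proportional to $(\alpha_{\tau-1}q_\tau-p_\tau)_+$. Soen et al. [4] give $v_j$ in closed form and show how to draw from this density. We omit the bonus step after a fully accepted draft.

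We sample the first step directly from $q$. The remaining steps are divided into $N$ consecutive *windows*. Each draft has length $\gamma$ unless it is cut short by the end of its window.

## 3 Cumulant Drafting and Block Verification

We first reduce the number of rounds to the drift error of the drafter. We then construct the drafter and state its complexity. Proofs are in the appendices.

### 3.1 Counting Rounds

For a path $y_{0:K}$, define the *mismatch*
$$\mathsf A=\sum_{k=1}^{K-1}\delta_k\,\big|b(t_k,y_k)-\hat b_k(y_{0:k})\big|^2 .$$

**Proposition 1.** *For every model and drafter, the output has exactly the law of the target chain. The number of rounds satisfies*
$$\mathsf R\le5(K/\gamma+N)+4\mathsf A+4\mathsf G,\tag{1}$$
*where $\mathsf A$ is evaluated on the output, $\mathsf G\ge0$, and $\mathbb E\,\mathsf G\le1$.*

Exactness is due to [4, 5]. As a baseline for (1), take $b=m$ and equal steps, and freeze the denoiser on windows of $H$ steps. Since $m_t$ is a martingale, $\mathbb E\,\mathsf A\le(H-1)\delta\beta d$ along $\bar{\mathsf Y}$. Take $H=\lceil K/\sqrt{K\delta\beta d}\rceil$ and couple the output to $\bar{\mathsf Y}$. Outside an event of probability $\epsilon_{\rm TV}$, the expected number of calls is then $O(1+K/\gamma+\sqrt{K\delta\beta d})$. This is the square-root rate of [6], and refreshing the frozen value after every round does not improve it.

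**Proposition 2.** *Let $q_{\rm data}=\mathcal N(0,I)$, $b=m$ and $t_k=k/K$. Suppose each round freezes the denoiser at the last committed point. For every draft size, with or without the bonus step, block verification has $\mathbb E\,\mathsf R\ge c\min\{K,\sqrt d\}$.*

### 3.2 The Cumulant Drafter

For $t>0$, define
$$\phi(t,y)=\log\mathbb E\,e^{\langle y,\mathsf X\rangle-t|\mathsf X|^2/2},\qquad\kappa_j(t)=\frac{\nabla^j\phi(t,\bar{\mathsf Y}_t)}{(j-1)!}.$$
These are the normalized posterior cumulants, with $\kappa_1=m_t$ and $\kappa_2=\Sigma_t$. They satisfy
$$d\kappa_j=j\,\kappa_{j+1}[d\mathsf W]-\mathcal N_j(\kappa)\,dt,\tag{2}$$
$$\mathcal N_j(\kappa)=\frac j2\sum_{i=2}^{j}\mathrm{Sym}(\kappa_i\circ\kappa_{j+2-i}),\qquad\mathcal N_1=0.\tag{3}$$
The Frozen Drafter keeps only $\kappa_1$. We keep $\kappa_1,\dots,\kappa_n$. From now on,
$$n\ge2,\qquad r=2n+4.$$

We call numbers $1\le L\le F$ *covariance bounds* for an interval $[a,a+T]$ if
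$$\frac1T\int_a^{a+2T}\mathbb E\|T\Sigma_t\|_{\rm op}^r\,dt\le L^r,\qquad\frac1T\int_a^{a+2T}\mathbb E\|T\Sigma_t\|_F^r\,dt\le F^r.\tag{4}$$
One may always take $F=\sqrt d\,L$. We write $\nu=F^2/L^2$, which acts as an effective dimension. Condition (4) involves only the covariance, but it controls every cumulant that we need.

**Proposition 3.** *Let $a>0$ and assume (4). Put*
$$\Lambda_t=\max_{2\le j\le n+1}\big(\|\kappa_j(t)\|_{\rm op}^2+\|\kappa_j(t)\|_F^2/\nu\big)^{1/j}.$$
*Then, with $C_0=648$,*
$$\frac1T\int_a^{a+T}\mathbb E\Lambda_t^r\,dt\le(C_0n^3L/T)^r.$$

A *phase* is a run of steps of equal size $\delta$ covering an interval $[a,a+T]$, where $0<T\le Ka$. Given covariance bounds for a phase, set
$$\omega=C_0n^3\nu^{1/(n+1)}L/T,\qquad H=\max\{1,\lfloor(n^3\omega\delta)^{-1}\rfloor\},\qquad\eta=(nKd)^{-c_0n},$$
where $c_0$ is a large universal constant. For a tensor of order $j\ge2$, let $\Pi$ truncate its singular values at $\omega^{j/2}$.

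> **Algorithm 1: Cumulant Drafter of order $n$.**
>
> 1. Divide the phase into windows of $H$ steps. The last may be shorter.
> 2. At the start $(s,y)$ of a window, make one parallel call at the points $y+\eta\sqrt s\,x$, for nonnegative integer vectors $x$ with $\sum_ix_i\le n-1$.
> 3. For $1\le j\le n$, initialize $\hat\kappa_j$ as the forward-difference approximation of $\nabla^{j-1}b(s,y)/(j-1)!$. In particular, $\hat\kappa_1=b(s,y)$.
> 4. At step $k$, use the drift $\hat b_k=\hat\kappa_1$. Put $\tilde\kappa_j=\Pi\hat\kappa_j$ for $2\le j\le n$, and $\tilde\kappa_{n+1}=0$. Given $y_{k+1}$, update all $j\le n$ simultaneously:
> $$\hat\kappa_j\leftarrow\hat\kappa_j+j\,\tilde\kappa_{j+1}\big[y_{k+1}-y_k-\delta\hat\kappa_1\big]-\delta\,\mathcal N_j(\tilde\kappa).$$

The state of the drafter is a function of the path, so it can be recomputed after a rejection without calling the model. Each parallel call contains at most $\max\{\gamma,(d+1)^{n-1}\}$ evaluations. For $n=2$, the extra cost is $d+1$ evaluations per window.

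### 3.3 Complexity

Our only assumption on the model is mean-square accuracy under the true noisy data:
$$\max\{t_k,t_1\}\ \mathbb E\big|b(t_k,\bar{\mathsf Y}_{t_k})-m_{t_k}\big|^2\le\eta^{2n}\qquad(0\le k<K).\tag{5}$$
For fixed $n$, this is inverse-polynomial accuracy. Let $\mathsf C=1+N+\mathsf R$ be the total number of parallel calls.

**Theorem 4.** *Let $t_k=k\delta$, let $L,F$ be covariance bounds for $[0,K\delta]$, and assume (5). Run block verification with the Cumulant Drafter, treating $[\delta,K\delta]$ as one phase. The output has exactly the law of the target chain. Put*
$$\mathcal B=5K/\gamma+Cn^6\,F^{\frac2{n+1}}L^{1-\frac2{n+1}}.$$

1. *If $K\ge(32n^3F^2\log K)^{1+1/(n+1)}$, then $\mathbb E\,\mathsf C\le\mathcal B$.*
2. *For every $K$, there is an event $\mathcal G$ of probability at least $1-\epsilon_{\rm TV}-1/K$ such that $\mathbb E[\mathsf C\,1_{\mathcal G}]\le\mathcal B+Cn^9F^2/K$.*

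*For $F=\sqrt d\,L$, we have $\mathcal B=5K/\gamma+Cn^6Ld^{1/(n+1)}$.*

To compare rates, suppose $K\delta$, $\beta$ and $L$ are of order one and $K\gtrsim d$. The bound of [4] is then $\rho(\gamma)(Kd)^{1/3}$, and that of [6] is $\tilde O(d^{1/2})$. Theorem 4 gives $d^{1/3}$ at order two, $d^{1/4}$ at order three, and so on. The Gaussian example of Proposition 2 has $L=1$, so the improvement over the Frozen Drafter is not an artifact of the analysis.

To reach small noise levels, we use phases of doubling length. The relevant quantity is then scale invariant:
$$L_r(q_{\rm data})=\sup_{t>0}\big(\mathbb E\|t\Sigma_t\|_{\rm op}^r\big)^{1/r}.$$

**Corollary 5.** *Let $L\ge\max\{1,L_r(q_{\rm data})\}$, let $\sigma,\epsilon>0$, and put $\Xi=\max\{C,n,d,L,\beta d/\sigma^2,1/\epsilon\}$. There is a grid with $K\le\Xi^8$ steps on which the following holds under (5), with $\gamma=K$. The output has exactly the law of the target chain, $\mathsf Y_K/t_K$ is within total variation $\epsilon$ of $q_{\rm data}*\mathcal N(0,\sigma^2I)$, and*
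$$\mathbb E\,\mathsf C\le Cn^6\,L\,d^{1/(n+1)}\log\Xi .$$

For fixed $n$, this improves polynomially on [6] whenever $L$ is polynomially smaller than $d^{1/2-1/(n+1)}$. For $n\asymp\log d$, it gives $O(L\log^6d\,\log\Xi)$ calls.

**Proposition 6.** *The following bounds hold.*

1. *If $q_{\rm data}$ is log-concave, then $L_r\le1$.*
2. *If, in some orthonormal basis, the coordinates split into independent groups of size at most $g$, then $L_r\le C(g+\log d+r)$.*
3. *For a mixture of $M$ Gaussians with a common, possibly singular, covariance, $L_r\le C(\log M+r)$.*
4. *For any laws $\mu,\mu'$ and any $w_0\le(d+4r)^{-2r}$, we have $L_r((1-w_0)\mu+w_0\mu')\le L_r(\mu)+5$.*

The first three items are standard estimates. The fourth shows that the hypothesis survives perturbations that can destroy a uniform Lipschitz bound.

## 4 Related Work

**Accelerating diffusions.** Picard iteration gives polylogarithmic depth under uniform Lipschitz assumptions [8, 9]. Jiao and Li [10] weaken these to a Lipschitz bound on balls around typical points, of radius about $\sqrt d$ divided by the Lipschitz constant. They measure score error at the sampler's own iterates. Where these results apply, they use smaller batches than ours, but their output is approximate.

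Chen et al. [11] assume high-probability control of the score's Jacobian, which is close to (4), and obtain sequential complexity of order $\sqrt d$. A recent approximate sampler uses $\tilde O(\sqrt d)$ evaluations for arbitrary data, with steps governed by $\|\Sigma_t\|_F$ [12]. This matches the query lower bound of [13]. Kou and Wang [14] prove that $\tilde\Omega(d^{1/3})$ parallel rounds can be necessary with inverse-polynomial mean-square score error. Some assumption on the data is therefore needed for rates such as ours.

**Speculative decoding for diffusions.** The closest works are [3, 4, 6]. Our verifier is that of [4, 5], and the backward induction in Appendix A is the argument of [5] in continuous space. The observation that joint verification makes squared drift errors the relevant cost is due to [6]. We know of no earlier bound below $\sqrt d$ for lossless speculation that avoids uniform smoothness.

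**Cumulants and filtering.** Truncating the equations for conditional moments is a classical approximation in nonlinear filtering [15]. The case $j=2$ of (2) is central to stochastic localization [7]. Bizeul, Klartag and Lehec [16] propagate higher cumulant bounds along a localization process for log-concave measures. Proposition 3 uses moment bounds in place of log-concavity. Its proof adapts Bernstein's method for derivative estimates in parabolic equations.

## 5 Discussion

With block verification, the number of rounds is determined by how well the drafter predicts the denoiser. Higher-order prediction lowers the exponent of $d$ to any positive value, and the extra derivatives require no assumption beyond moments of the covariance.

The result has several limits. The gain over the square-root rate requires $L$ to be small, and the algorithm needs upper bounds for $L$ and $F$. The unrestricted expectation bound needs slightly more than $F^2$ steps. We count model calls only, while the drafter stores $O(d^n)$ numbers. For $n\asymp\log d$, the batch size and the required inverse accuracy are quasi-polynomial. We treat churn one and report no experiments. Whether a fixed low moment of $\|\Sigma_t\|_{\rm op}$ suffices for subpolynomially many lossless rounds is not settled here.

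## Appendix A. Block Verification Proofs

**Proof of Proposition 1.** Condition on the history before a round. Let $\mathsf M_j=\prod_{i\le j}q_i(y_i)/p_i(y_i)$, with $\mathsf M_0=1$, and let $\mathsf M_j^*=\max_{0\le i\le j}\mathsf M_i$. Induction gives $\alpha_j=\mathsf M_j/\mathsf M_j^*$.

We claim that $\Pr(\tau>j\mid\hat y_{1:j})=\alpha_j$. This holds for $j=g$. If it holds for $j+1$, then
$$\Pr(\tau>j+1\mid\hat y_{1:j})=\int\min\{p_{j+1},\alpha_jq_{j+1}\}=\alpha_j-v_j.$$
Given $\hat y_{1:j}$, the coin $c_j$ is independent of the later coins. Hence
$$\Pr(\tau=j+1\mid\hat y_{1:j})=h_j(1-\alpha_j+v_j)=v_j.$$
Adding the two probabilities proves the claim.

On the event $\tau=j\le g$, the committed segment therefore has density
$$p(y_{1:j-1})(\alpha_{j-1}q_j-p_j)_+(y_j)=q(y_{1:j})\big(1/\mathsf M^*_{j-1}-1/\mathsf M^*_j\big).$$
On $\tau=g+1$, it has density $q(y_{1:g})/\mathsf M_g^*$. So the round has the same law as the following experiment. Draw a uniform $\mathsf U\in(0,1)$ and run the target chain independently. Stop with a rejection at the first $j\le g$ with $\mathsf M_j>1/\mathsf U$, and otherwise stop at $g$. This is a stopping time, so concatenating rounds gives the target chain.

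Let $\mathsf A_j$ be the mismatch of the first $j$ steps of the round. For Gaussians with equal covariance, $\int q_j^2/p_j=e^{\mathsf A_j-\mathsf A_{j-1}}$. Thus $\mathsf M_je^{-\mathsf A_j}$ is a martingale of mean one under $q$. On a rejection, $1<\mathsf U\mathsf M_\tau$. Optional stopping, conditionally on $\mathsf U$, gives
$$\mathbb E\big[e^{-\mathsf A_\tau}1_{\rm reject}\big]\le\mathbb E\,\mathsf U=\tfrac12.$$
Consequently, the factor
$$\tfrac43\,e^{-\mathsf A_{\tau\wedge g}}\big(1_{\rm reject}+\tfrac141_{\rm accept}\big)$$
has conditional mean at most one.

Multiply these factors over the at most $K$ rounds. If $\mathsf R_0$ counts fully accepted drafts, we obtain $\mathbb E e^{\mathsf Z}\le1$ for
$$\mathsf Z=\mathsf R\log\tfrac43-\mathsf A-\mathsf R_0\log4.$$
Thus $\mathsf G=\mathsf Z_+$ has $\Pr(\mathsf G>u)\le e^{-u}$, and $\mathsf R\le4\mathsf A+4\mathsf G+5\mathsf R_0$. A fully accepted draft either has length $\gamma$ or ends a window. Hence $\mathsf R_0\le K/\gamma+N$. ∎

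**Proof of Proposition 2.** Here $m(t,y)=y/(1+t)$. Start a round at $(t_k,y)$, and let $u=j\delta$ with $2\le j\le g$. After $j$ steps, the draft and the target are both Gaussian with mean $y+uy/(1+t_k)$. The draft has covariance $uI$. Each coordinate of the target has variance
$$\delta\sum_{i=1}^j\Big(\frac{1+t_{k+j}}{1+t_{k+i}}\Big)^2\ge\delta\sum_{i=1}^j\big(1+(j-i)\delta\big)\ge u(1+u/4).$$

Since $\alpha_j\le\min\{1,\mathsf M_j\}$, the probability of $\tau>j$ is at most the overlap of the two path laws. This is at most the Hellinger affinity of their endpoints, so
$$\Pr(\tau>j)\le\cosh\big(\tfrac12\log(1+u/4)\big)^{-d/2}\le e^{-cdj^2/K^2}.$$
Each round therefore advances at most $2+CK/\sqrt d$ steps in conditional expectation. Summing over rounds gives $K\le(2+CK/\sqrt d)\,\mathbb E\,\mathsf R$. ∎

## Appendix B. Cumulant Bounds

**The cumulant equations.** Differentiation under the expectation gives
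$$\partial_t\phi=-\tfrac12\big(\Delta\phi+|\nabla\phi|^2\big).$$
By Leibniz's rule,
$$\tfrac12\nabla^j|\nabla\phi|^2=\nabla^{j+1}\phi[m]+(j-1)!\,\mathcal N_j(\kappa).$$
Itô's formula for $\nabla^j\phi(t,\bar{\mathsf Y}_t)$ now gives (2).

**Integrability.** For $j\ge2$, cumulants are translation invariant, and $\mathsf X-\bar{\mathsf Y}_t/t=-\mathsf B_t/t$. The moment–cumulant formula has at most $j^j$ terms, whose coefficients have size at most $(j-1)!$. Hence
$$\|\kappa_j(t)\|_F\le j^j\,\mathbb E\big[|\mathsf B_t/t|^j\mid\bar{\mathsf Y}_t\big],\qquad\big(\mathbb E\|\kappa_j(t)\|_F^2\big)^{1/2}\le(2j^3d/t)^{j/2}.\tag{6}$$
In particular, all moments are bounded on compact subsets of $t>0$. This justifies the martingale and continuity arguments below.

**Products.** As a matrix, $A\circ B$ is $A^\top B$. Therefore
$$\|\mathrm{Sym}(A\circ B)\|_F\le\min\big\{\|A\|_F\|B\|_{\rm op},\ \|A\|_{\rm op}\|B\|_F\big\}.\tag{7}$$
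For a unit vector $v$, define
$$\|A\|_v^2=\|A[v]\|_F^2+\|A\|_F^2/\nu,\qquad[A]=\max_{|v|=1}\|A\|_v.$$
The norm $\|\cdot\|_v$ comes from an inner product, and $\Lambda=\max_j[\kappa_j]^{2/j}$.

If $A$ and $B$ are symmetric, then $\mathrm{Sym}(A\circ B)[v]$ is an average of index permutations of $A[v]\circ B$ and $A\circ B[v]$. Each has Frobenius norm at most $\|A\|_{\rm op}\|B\|_{\rm op}$. Together with (7), this gives
$$[\mathrm{Sym}(A\circ B)]\le[A][B].\tag{8}$$

**Proof of Proposition 3.** Put $\theta=1/(12(n+1)^3)$, and define
$$S(\lambda,v)=\sum_{j=2}^{n+1}\theta^{j-2}\lambda^{-j}\|\kappa_j\|_v^2,\qquad\Psi(\lambda,v)=\lambda^{r-1}\big(S(\lambda,v)-1\big).$$
As a function of $\lambda$, $\Psi$ is a polynomial that vanishes at zero and has leading term $-\lambda^{r-1}$. Define $V\ge0$ by
$$V^{r-1}=\max_{\lambda\ge0,\ |v|=1}\Psi(\lambda,v).$$
The process $V$ is continuous and bounded by an $n$-dependent multiple of $\Lambda$.

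*Step 1: the maximizer.* Choose a maximizer $(\lambda,v)$ measurably. If $\kappa_2,\dots,\kappa_{n+1}$ all vanish, then $\lambda=V=0$ and the conclusions of Steps 1 and 2 are trivial. Otherwise $\lambda>0$.

Write $S_j$ for the terms of $S(\lambda,v)$. Stationarity in $\lambda$ gives $\sum_j(r-1-j)S_j=r-1$. Since $n+2\le r-1-j\le r-3$,
$$1+2/r\le S(\lambda,v)\le2.$$
It follows that $V\le\lambda\le2V$. Maximality in $v$ gives $S(\lambda,v')\le2$ for every unit $v'$. Thus
$$[\kappa_j]^2\le2\theta^{2-j}\lambda^j\quad(2\le j\le n+1),\qquad\Lambda\le2V/\theta\le81n^3V.\tag{9}$$

*Step 2: the drift.* Hold $(\lambda,v)$ fixed. By (2), the drift of $\|\kappa_j\|_v^2$ is
$$j^2\|\kappa_{j+1}\|_v^2-2\langle\kappa_j,\mathcal N_j\rangle_v.$$
After shifting the index, the first terms contribute to the drift of $\Psi$ at least
$$\theta^{-1}\lambda^r\big(S-\lambda^{-2}\|\Sigma\|_v^2\big)\ge\theta^{-1}\big(\tfrac34\lambda^r-(2[\Sigma])^r\big).$$
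The inequality follows from $S\ge1$, by considering whether $[\Sigma]\le\lambda/2$.

By (3), (8) and (9), $[\mathcal N_j]\le j^2\theta^{(2-j)/2}\lambda^{(j+2)/2}$. So the second terms contribute at most
$$2\sqrt2\,\lambda^r\sum_{j=2}^{n+1}j^2\le\frac{\lambda^r}{4\theta}$$
in absolute value. The drift of $\Psi$ at its maximizer is therefore at least $\theta^{-1}\big(\frac12V^r-(2[\Sigma])^r\big)$.

*Step 3: integration.* Let $\psi(t)=\mathbb EV_t^{r-1}$. For $t>s$, bound $V_t^{r-1}$ from below by evaluating $\Psi$ at the maximizer chosen at time $s$. Take expectations and let $t\downarrow s$. The lower right derivative of $\psi$ is then at least the continuous function
$$f(s)=\theta^{-1}\,\mathbb E\big(\tfrac12V_s^r-(2[\Sigma_s])^r\big).$$

Use the cutoff $\chi(t)=((a+2T-t)/T)^r$ on $[a,a+2T]$. Since $\psi$ is continuous and nonnegative, and $\chi(a+2T)=0$, we have $\int\chi f\le\int|\chi'|\psi$. Also $\theta r\le1$, so
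$$\theta|\chi'|V^{r-1}\le T^{-1}(\chi^{1/r}V)^{r-1}\le\tfrac14\chi V^r+(4/T)^r.$$
Finally, $\chi\le2^r$ everywhere and $\chi\ge1$ on $[a,a+T]$. Hence
$$\frac14\int_a^{a+T}\mathbb EV_t^r\,dt\le4^r\int_a^{a+2T}\mathbb E[\Sigma_t]^r\,dt+2T(4/T)^r.$$
By (4), the integral on the right is at most $T(\sqrt2L/T)^r$. Since $L\ge1$ and $r\ge8$, the time average of $\mathbb EV_t^r$ over $[a,a+T]$ is at most $(8L/T)^r$. Now apply (9). ∎

## Appendix C. Error of the Cumulant Drafter

In this appendix, the drafter is run on the true path $(\bar{\mathsf Y}_{t_k})$. Let $\underline t$ be the last grid time not exceeding $t$. Within a window starting at $s$, write $z_j=\kappa_j-\hat\kappa_j$ at grid times, and define
$$\Omega=\Big\{\sum_{j=1}^n\omega^{-j/2}\|z_j(s)\|_F\le1\Big\}.$$

**Lemma 7.** *Under (5), each window has $\Pr(\Omega^c)\le K^{-2}$.*

**Proof.** Let $f\ge0$, and let $x$ be deterministic with $|x|\le\sqrt s$. A Gaussian shift and Cauchy–Schwarz give
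$$\mathbb Ef(\bar{\mathsf Y}_s+x)\le e^{|x|^2/2s}\big(\mathbb Ef(\bar{\mathsf Y}_s)^2\big)^{1/2}\le2\big(\mathbb Ef(\bar{\mathsf Y}_s)^2\big)^{1/2}.\tag{10}$$
All shifts used by the algorithm have length at most $n\eta\sqrt s\le\sqrt s$.

A difference quotient of $m$ of order $j-1$ is an average of the corresponding derivative over such shifts. After division by $(j-1)!$, its error is at most $jn\eta\sqrt s$ times an average of $\|\nabla^{j+1}\phi\|_F/j!$ over such shifts. Its expectation is controlled by (6) and (10).

Replacing $m$ by $b$ changes the quotient by at most $(\eta\sqrt s)^{1-j}$ times a sum of $2^{j-1}$ values of $|b-m|$. By (5) and (10), each has mean at most $2\eta^n/\sqrt s$. Summing over the $d^{j-1}$ quotients gives
$$\mathbb E\|z_j(s)\|_F\le(nd)^{Cn}\eta\,s^{-j/2}.$$
We have $\omega s\ge a/T\ge1/K$. Markov's inequality gives $\Pr(\Omega^c)\le(nKd)^{Cn}\eta$, which is at most $K^{-2}$ for large $c_0$. ∎

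**Lemma 8.** *If $H\ge2$, then every window $I$ satisfies*
$$\mathbb E\Big[1_\Omega\sum_{t_k\in I}\delta\,|m_{t_k}-\hat b_k|^2\Big]\le C+C\nu\int_I\mathbb E\Big[n^3\delta\Lambda_t^2+\omega\Big(\frac{\Lambda_t}\omega\Big)^{n+1}+\omega\Big(\frac{\Lambda_t}\omega\Big)^{n+2}\Big]dt.$$

**Proof.** The rescaling $(t,\mathsf X,\bar{\mathsf Y})\mapsto(\omega t,\mathsf X/\sqrt\omega,\sqrt\omega\,\bar{\mathsf Y})$ sends $\kappa_j$ to $\omega^{-j/2}\kappa_j$ and preserves both sides. We may thus take $\omega=1$, so that $\delta\le|I|\le n^{-3}$. Put
$$u_j(t)=\kappa_j(t)-\hat\kappa_j(\underline t),\qquad U=\sum_{j\le n}\|u_j\|_F^2,\qquad\Gamma=\nu(\Lambda^{n+1}+\Lambda^{n+2}).$$

Subtract the update of Algorithm 1 from (2). For a grid time $t'$ in the window,
$$z_j(t')=z_j(s)+\int_s^{t'}j(\kappa_{j+1}-\tilde\kappa_{j+1})[d\mathsf W]-\int_s^{t'}\Big(j\tilde\kappa_{j+1}[u_1]+\mathcal N_j(\kappa)-\mathcal N_j(\tilde\kappa)\Big)dt,\tag{11}$$
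where $\tilde\kappa$ is evaluated at $\underline t$.

The map $\Pi$ is the Frobenius projection onto the unit ball of the operator norm. It is nonexpansive, and it fixes $\kappa_2,\dots,\kappa_n$ when $\Lambda\le1$. Also $\|\kappa_j\|_F^2\le\nu\Lambda^j$. For $2\le j\le n$, this gives
$$\|\kappa_j-\tilde\kappa_j\|_F\le\|u_j\|_F+\sqrt\nu\,\Lambda^{j/2}1_{\Lambda>1}\le\|u_j\|_F+\sqrt\Gamma.$$
For $j=n+1$, the left side is $\|\kappa_{n+1}\|_F\le\sqrt\Gamma$. So the squared norms of the stochastic integrands in (11) sum to at most $Cn^3(U+\Gamma)$.

For the drift, $\|\tilde\kappa_{j+1}[u_1]\|_F\le\sqrt U$, and (7) gives
$$\|\mathcal N_j(\Pi\kappa)-\mathcal N_j(\tilde\kappa)\|_F\le n^2\sqrt U,\qquad\|\mathcal N_j(\kappa)-\mathcal N_j(\Pi\kappa)\|_F\le n^2\sqrt\Gamma.$$
In the second bound, the difference vanishes when $\Lambda\le1$. Otherwise each term has norm at most $\frac12n^2\sqrt\nu\,\Lambda^{(n+2)/2}$. So the squared drifts sum to at most $Cn^5(U+\Gamma)$.

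Define
$$\mathcal E(t')=\mathbb E\Big[1_\Omega\sum_{j\le n}\|z_j(t')\|_F^2\Big],\qquad w(t)=\mathbb E\sum_{j\le n}\|\kappa_j(t)-\kappa_j(\underline t)\|_F^2.$$
Then $\mathcal E(s)\le1$ and $\mathbb E[1_\Omega U(t)]\le2\mathcal E(\underline t)+2w(t)$. The event $\Omega$ is known at time $s$. Itô's isometry, Cauchy–Schwarz in time, and $|I|\le n^{-3}$ therefore give
$$\mathcal E(t')\le3+Cn^3\int_s^{t'}\big(\mathcal E(\underline t)+w(t)+\mathbb E\Gamma_t\big)\,dt.$$
By the discrete Gronwall inequality,
$$\sum_{t_k\in I}\delta\,\mathcal E(t_k)\le n^{-3}\max_{t_k\in I}\mathcal E(t_k)\le C+C\int_I(w+\mathbb E\Gamma)\,dt.$$

It remains to bound $w$. Applying (2) and (7) over one step gives
$$w(t)\le Cn^3\nu\int_{\underline t}^{t}\mathbb E\big(\Lambda_u^2+\Lambda_u^{n+2}\big)\,du.$$
Since $n^3\delta\le1$, we get $\int_Iw\le Cn^3\delta\nu\int_I\mathbb E\Lambda^2+C\int_I\mathbb E\Gamma$. As $z_1(t_k)=m_{t_k}-\hat b_k$, this proves the lemma. ∎

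## Appendix D. Complexity

The estimates above concern the true process, while the sampler follows the target chain. We transfer them by a change of measure. Define
$$\mathsf D=\int_0^{t_K}|m_t-m_{\underline t}|^2\,dt,\qquad\mathsf D'=\sum_k\delta_k\big|b(t_k,\bar{\mathsf Y}_{t_k})-m_{t_k}\big|^2.$$

**Proposition 9.** *Assume (5), and suppose the steps after the first are divided into phases. Let phase $i$ have $K_i$ steps and covariance bounds $L_i,F_i$. Put*
$$\mathcal S=\sum_i\Big(n^6F_i^{\frac2{n+1}}L_i^{1-\frac2{n+1}}+n^9F_i^2/K_i\Big).$$
*Then*
$$\mathbb E\,\mathsf C\le5K/\gamma+C\mathcal S+CK\Pr\big(\mathsf D\ge1/(8\log K)\big).$$
*Moreover, $\mathbb E[\mathsf C1_{\mathcal G}]\le5K/\gamma+C\mathcal S$ for an event $\mathcal G$ of probability at least $1-\epsilon_{\rm TV}-1/K$.*

**Proof.** *The true process.* A phase of length $T$ has at most $2n^3\omega T+1$ windows, and
$$\omega T=C_0n^3F^{2/(n+1)}L^{1-2/(n+1)}.$$
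Hence $N\le C\mathcal S$. Proposition 3, Jensen's inequality and the choice of $\omega$ give, over a phase with $K_i$ steps,
$$\nu\int\mathbb E\big[(\Lambda/\omega)^{n+1}+(\Lambda/\omega)^{n+2}\big]\,dt\le2T,\qquad\nu n^3\delta\int\mathbb E\Lambda^2\,dt\le Cn^9F^2/K_i.$$
Also, (5) and the condition $T\le Ka$ give $\mathbb E\,\mathsf D'\le K^2\eta^{2n}\le K^{-2}$.

Let $\Omega_*$ be the intersection of the events $\Omega$ over all windows. Phases with $H=1$ have zero mismatch. For the others, use $|b-\hat b|^2\le2|b-m|^2+2|m-\hat b|^2$ and sum Lemma 8 over the windows. Together with Lemma 7, this gives, along $\bar{\mathsf Y}$,
$$\mathbb E[\mathsf A1_{\Omega_*}]\le C\mathcal S,\qquad\Pr(\Omega_*^c)\le1/K.\tag{12}$$

Couple the output to $(\bar{\mathsf Y}_{t_k})$ so that they agree with probability $1-\epsilon_{\rm TV}$. Let $\mathcal G$ be the event that they agree and $\Omega_*$ holds. Since $\mathsf A$ is a function of the path, (1) and (12) prove the second claim.

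*Change of measure.* Let $\bar{\mathbb Q}$ be the law of $\bar{\mathsf Y}$ on $[0,t_K]$. Let $\mathbb Q$ be the law of a path with unit Brownian noise and drift $b(\underline t,y_{\underline t})$. Under $\mathbb Q$, the grid values form the target chain. Both laws are equivalent to Wiener measure. Define
$$D_t=\int_0^t\big|m(u,y_u)-b(\underline u,y_{\underline u})\big|^2du.$$
By Girsanov's theorem, the log-density of $\mathbb Q$ with respect to $\bar{\mathbb Q}$ up to time $t$ is $Z_t+D_t/2$. Here $Z$ is a continuous $\mathbb Q$-local martingale with quadratic variation $D$.

Put $x=1/(2\log K)$. Let $\zeta$ be the first time that $D$ reaches $x$, capped at $t_K$. The exponential martingale inequality gives $\mathbb Q(Z_\zeta>1)\le e^{-1/(2x)}=1/K$. When $Z_\zeta\le1$, the stopped density is at most $e^{1+x/2}<4$.

Let $f=\min\{\mathsf A,K\}$ if $D_{t_K}<x$, and let $f=K$ otherwise. This variable is determined by the path up to $\zeta$. Therefore
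$$\mathbb E_{\mathbb Q}\min\{\mathsf A,K\}\le\mathbb E_{\mathbb Q}f\le4\,\mathbb E_{\bar{\mathbb Q}}f+1\le C\mathcal S+4K\,\bar{\mathbb Q}(D_{t_K}\ge x),$$
where the last step uses (12).

Under $\bar{\mathbb Q}$, we have $D_{t_K}\le2\mathsf D+2\mathsf D'$ and $K\Pr(\mathsf D'\ge x/4)\le C$. Finally, $\mathsf R\le K$, so (1) remains true with $\min\{\mathsf A,K\}$ in place of $\mathsf A$. This proves the first claim. ∎

We need two estimates for $\mathsf D$. First, Girsanov's theorem, orthogonality of martingale increments and Pinsker's inequality give
$$4\epsilon_{\rm TV}^2\le\mathbb E\,\mathsf D+\mathbb E\,\mathsf D'.\tag{13}$$
An initial run of steps of size $\delta$ contributes at most $\delta\beta d$ to $\mathbb E\,\mathsf D$, because $m_t$ is a martingale of total variance at most $\beta d$.

Second, Itô's formula for $|m_t-m_s|^r$ and Hölder's inequality give the standard bound
$$\big(\mathbb E|m_t-m_s|^r\big)^{2/r}\le(r-1)\int_s^t\big(\mathbb E\|\Sigma_u\|_F^r\big)^{2/r}du.$$
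Consider $K'$ equal steps covering an interval with covariance bound $F$. By Minkowski's and Jensen's inequalities, their contribution $\mathsf D_*$ to $\mathsf D$ satisfies
$$\big(\mathbb E\,\mathsf D_*^{\,n+2}\big)^{1/(n+2)}\le rF^2/K'.\tag{14}$$

**Proof of Theorem 4.** Covariance bounds for $[0,K\delta]$ are also covariance bounds for $[\delta,K\delta]$. Apply Proposition 9 with this single phase. This gives part 2.

Under the hypothesis of part 1, $n^9F^2/K\le Cn^6$. By (14), Markov's inequality and $8r\le32n^3$,
$$K\Pr\big(\mathsf D\ge1/(8\log K)\big)\le K\Big(\frac{8rF^2\log K}{K}\Big)^{n+2}\le1.$$
This gives part 1. Exactness follows from Proposition 1. ∎

**Proof of Corollary 5.** Put $J=\lceil10\log_2\Xi\rceil$, $K'=\lceil\Xi^7\rceil$ and $t_1=2^{-J}/\sigma^2$. After the first step, use $J$ phases of the form $[a,2a]$, each with $K'$ steps. Then $t_K=1/\sigma^2$ and $K=1+JK'\le\Xi^8$.

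Each phase has covariance bounds $L$ and $\sqrt d\,L$, since $\int_a^{3a}(a/t)^r\,dt\le a$. Hence $\mathcal S\le Cn^6Ld^{1/(n+1)}J$.

The first step contributes at most $t_1\beta d\le\Xi^{-9}$ to $\mathbb E\,\mathsf D$. By (14), the rest of $\mathsf D$ has $L^{n+2}$ norm at most $JrdL^2/K'\le4J\Xi^{-3}$. Apply Markov's inequality to each part, using $n+2\ge4$ and the fact that $\Xi$ exceeds a large constant. This gives
$$\Pr\big(\mathsf D\ge1/(8\log K)\big)\le2\Xi^{-8}\le2/K.$$
Proposition 9 now bounds the number of calls. The same estimates and (13) give $\epsilon_{\rm TV}\le1/\Xi\le\epsilon$. Finally, $\bar{\mathsf Y}_{t_K}/t_K$ has law $q_{\rm data}*\mathcal N(0,\sigma^2I)$. ∎

## Appendix E. Examples

**Proof of Proposition 6.** Let $\xi=\mathsf B_t/\sqrt t$, so that $t\Sigma_t=\mathrm{Cov}(\xi\mid\bar{\mathsf Y}_t)$.

*Item 1.* The posterior is $t$-strongly log-concave on the affine hull of its support. The Brascamp–Lieb inequality gives $\Sigma_t\preceq I/t$.

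*Item 2.* The posterior factorizes over the groups. If $\xi^{(i)}$ is the part of $\xi$ in group $i$, then
$$\|t\Sigma_t\|_{\rm op}\le\mathbb E\big[\max_i|\xi^{(i)}|^2\mid\bar{\mathsf Y}_t\big].$$
Apply Jensen's inequality and the tail bound for a maximum of at most $d$ chi-squared variables.

*Item 3.* Let $S$ be the common covariance plus $I/t$. Then $S^{-1/2}\bar{\mathsf Y}_t/t=\mathsf c+\xi'$, where $\mathsf c$ takes at most $M$ values and $\xi'$ is an independent standard Gaussian. Tweedie's formula gives
$$t\Sigma_t=I-(tS)^{-1}+(tS)^{-1/2}\,\mathrm{Cov}(\mathsf c\mid\bar{\mathsf Y}_t)\,(tS)^{-1/2}.$$
Let $\hat{\mathsf c}$ be the center nearest to $\mathsf c+\xi'$. Since $tS\succeq I$,
$$\|t\Sigma_t\|_{\rm op}\le1+\mathbb E\big[|\hat{\mathsf c}-\mathsf c|^2\mid\bar{\mathsf Y}_t\big].$$
By the choice of $\hat{\mathsf c}$, we have $|\hat{\mathsf c}-\mathsf c|^2\le2\langle\xi',\hat{\mathsf c}-\mathsf c\rangle$. Given $\mathsf c$, the distance is thus at most twice the largest absolute value of $M$ standard Gaussians. The claim follows from Jensen's inequality and Gaussian tails.

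*Item 4.* Let $\mathsf J$ indicate the component $\mu'$, and put $w=\mathbb E[\mathsf J\mid\bar{\mathsf Y}_t]$. Let $\Sigma^\mu_t$ be the posterior covariance for the prior $\mu$, evaluated at $\bar{\mathsf Y}_t$. The law of total covariance gives
$$\|t\Sigma_t\|_{\rm op}\le(1-w)\|t\Sigma_t^\mu\|_{\rm op}+3\,\mathbb E\big[|\xi|^2\mathsf J\mid\bar{\mathsf Y}_t\big]+2w\,\mathbb E\big[|\xi|^2\mid\bar{\mathsf Y}_t\big].$$
Since $(1-w)^r\le1-w$, the first term has $L^r$ norm at most $L_r(\mu)$. The $L^{2r}$ norm of $|\xi|^2$ is at most $d+4r$. The $L^{2r}$ norms of $\mathsf J$ and $w$ are at most $w_0^{1/(2r)}\le1/(d+4r)$. By Hölder's inequality, the last two terms have $L^r$ norms at most $3$ and $2$. ∎
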